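\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{(X_n)_{n\in\mathbb Z}}
\newcommand{\pro}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{A Sharp Bootstrap Central Limit Theorem\\ for Chains of Infinite Order
\footnotetext{{\em Subject classification.} Primary 62F40, 60F05; secondary 60F15, 60G10, 62G09.\\
{\em Keywords and phrases:} bootstrap, chains of infinite order, return times, $\varphi$-mixing, Laplace distribution.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study the bootstrap which resamples the first $m_k$ excursions of a chain between occurrences of its initial string of $k$ symbols. We show that the bootstrap Central Limit Theorem holds almost surely if and only if $\sum_k e^{-a\sqrt{m_k}}<\infty$ for every $a>0$. For nondecreasing $m_k$ this means $m_k/(\ln k)^2\to\infty$. It holds in probability if and only if $m_k\to\infty$. These results apply to every nondegenerate $\varphi$-mixing process on a finite alphabet, with no mixing rate, and hence to irreducible aperiodic chains with square summable continuity rates. The theorem of Collet, Duarte and Galves required a fast exponential loss of memory and exponentially many blocks.

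\section{Introduction.}\label{intro}

In this paper we determine how many blocks are needed in the bootstrap procedure of Collet, Duarte and Galves (2005). In that procedure a trajectory is cut each time its first $k$ symbols reappear, and the first $m_k$ pieces are resampled with replacement. Those authors proved a Central Limit Theorem for the resampled mean under two restrictions. The memory of the chain must decay at a large exponential rate, and $m_k$ must grow exponentially, at a rate confined to an interval which depends on the chain. Our main result replaces the first restriction by $\varphi$-mixing at an arbitrary rate. It replaces the second by a necessary and sufficient condition, which is the same for all chains and puts the threshold at $(\ln k)^2$ blocks. We also bound the error of the normal approximation, and we prove that the procedure estimates the asymptotic variance and the law of the sample mean consistently.

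The earlier proof couples the whole sample with a Markov chain of order $k$, and this is what forces the memory to decay exponentially. We use no Markov approximation. We show that, whatever happened before, the suitably scaled sum over one excursion has nearly the Laplace law, and that its tails have the Laplace exponent $\sqrt2$ at all scales. Thus one block out of $m$ carries a fixed share of the bootstrap variance with probability roughly $e^{-a\sqrt m}$. The Central Limit Theorem fails exactly when this occurs for infinitely many $k$.

The bootstrap of Efron (1979) was adapted to the excursions of a Markov chain by Athreya and Fuh (1992), Datta and McCormick (1993) and Bertail and Cl\'emen\c con (2006). These works rest on a regeneration structure of the chain. Blocks of deterministic length go back to Carlstein (1986) and K\"unsch (1989), and for them consistency under weak mixing assumptions was obtained by Shao and Yu (1993), Radulovi\'c (1996) and Peligrad (1998). None of these results covers dependent blocks cut at the returns of a growing word. For such blocks the theorem of Collet, Duarte and Galves is the best result known to us.

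Several ingredients come from earlier work. The exponential law for the hitting time of a long word is classical, see Galves and Schmitt (1997) and Abadi and Saussol (2011). Our derivation of it is that of Hirata, Saussol and Vaienti (1999). The Laplace law is the usual limit of centred sums with a geometric number of terms. The principle that one summand causes the large deviations of a sum with stretched exponential tails goes back to Nagaev (1969). Square summability of the continuity rates is the uniqueness condition of Johansson and \"Oberg (2003), and its consequences for mixing were studied by Gallesco, Gallo and Takahashi (2018).

Section \ref{nota} contains the definitions and the statements. Section \ref{preliminary} gives the estimates on a single excursion. In Section \ref{proofshare} we find the exact size of the largest block, and in Section \ref{proofboot} we deduce the bootstrap theorems. Section \ref{proofchains} verifies our hypotheses for chains with square summable continuity rates.

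\section{Notation, hypotheses and statement of the main results.}\label{nota}

Throughout, $A$ is a finite alphabet, $\X$ is a stationary $A$-valued process, and $f:A\to\mathbb R$. Observables depending on several consecutive symbols are covered by enlarging the alphabet. We write $X_{i,j}=(X_i,\ldots,X_j)$, $\F_n=\sigma(X_j:j\le n)$, and
\[
\mu=\esp f(X_0),\qquad S_n=\sum_{j=1}^n\big(f(X_j)-\mu\big),\qquad s_n^2=\var(S_n).
\]
We make two standing hypotheses.

\medskip
{$\bf H_1$} The process is $\varphi$-mixing: as $g\to\infty$,
\[
\varphi(g)=\sup\big\{|\pro(G|F)-\pro(G)|:\ F\in\F_0,\ \pro(F)>0,\ G\in\sigma(X_j:j\ge g)\big\}\to0 .
\]

{$\bf H_2$} $s_n\to\infty$ as $n\to\infty$.

\medskip
\noindent For the statements which involve the asymptotic variance we also use

\medskip
{$\bf H_3$} The series $\sigma^2=\var f(X_0)+2\sum_{j\ge1}\cov\big(f(X_0),f(X_j)\big)$ converges and $\sigma^2>0$.

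\medskip
\noindent Hypothesis $\bf H_3$ gives $s_n^2/n\to\sigma^2$, so it implies $\bf H_2$.

We now recall the procedure of Collet, Duarte and Galves. Let $W_k=X_{1,k}$, $R_0(k)=1$ and
\[
R_i(k)=\inf\{n>R_{i-1}(k):X_{n,n+k-1}=W_k\},\qquad i\ge1 .
\]
We omit the indices $k$ and $m$ when no confusion can arise. The $i$th block is $X_{R_{i-1},R_i-1}$, of length $D_i=R_i-R_{i-1}$. For the first $m$ blocks put
\[
L_{k,m}=\sum_{i=1}^mD_i,\qquad \hat\mu_{k,m}=\frac1{L}\sum_{n=1}^{L}f(X_n),\qquad
Z_i=\sum_{n=R_{i-1}}^{R_i-1}\big(f(X_n)-\hat\mu\big),
\]
\[
V_{k,m}=\sum_{i=1}^mZ_i^2,\qquad \hat\sigma^2_{k,m}=V/L .
\]
Let $I_1,\ldots,I_m$ be uniform on $\{1,\ldots,m\}$, independent of each other and of the chain. The bootstrap sample is the concatenation of the blocks numbered $I_1,\ldots,I_m$. We denote its length by $L^*$ and the mean of $f$ over it by $\mu^*$. The symbols $\pro^*,\esp^*,\var^*$ refer to the conditional law given the chain. Since $\sum_iZ_i=0$, we have $\var^*(\sum_lZ_{I_l})=V$. With $\sigma^*=\sqrt{V/L^*}$, the statistic of interest is
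\begin{equation}\label{stat}
t^*_{k,m}=\frac{\sqrt{L^*}}{\sigma^*}\,(\mu^*-\hat\mu)=\frac1{\sqrt V}\sum_{l=1}^mZ_{I_l}.
\end{equation}
Let $\Phi$ be the standard normal distribution function and
\[
\Delta_{k,m}=\sup_x\big|\pro^*(t^*_{k,m}\le x)-\Phi(x)\big|,\qquad
Q_{k,m}=\frac{\max_{i\le m}Z_i^2}{V},
\]
with $\Delta_{k,m}=Q_{k,m}=1$ if $V=0$. For a deterministic sequence $(m_k)$ of positive integers, the bootstrap Central Limit Theorem is the statement $\Delta_{k,m_k}\to0$. To such a sequence we attach the number
\[
\lambda=\inf\Big\{a>0:\sum_{k\ge1}e^{-a\sqrt{m_k}}<\infty\Big\}\in[0,\infty].
\]
If $(m_k)$ is nondecreasing, then $\lambda=\limsup_k(\ln k)/\sqrt{m_k}$.

\begin{theorem}\label{boot}
Assume $\bf H_1$ and $\bf H_2$, and let $(m_k)$ be any sequence of positive integers.
\begin{enumerate}
\item[(a)] If $\lambda=0$, then $\Delta_{k,m_k}\to0$ almost surely. If $\lambda>0$, then almost surely $\limsup_k\Delta_{k,m_k}>0$.
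\item[(b)] $\Delta_{k,m_k}\to0$ in probability if and only if $m_k\to\infty$.
\item[(c)] There is an absolute constant $C$ such that almost surely, for all sufficiently large $k$ and simultaneously for all $m\ge1$,
\[
\Delta_{k,m}\le C\left(\frac1{\sqrt m}+\frac{(\ln k)^3}{m^{3/2}}\right).
\]
\end{enumerate}
\end{theorem}

To compare this with the earlier theorem, let $p(a|x)$ be the probability of the symbol $a$ given the past $x$. Let $\delta$ be the infimum of the nonzero values of $p$. The continuity rate $\beta_l$ is the supremum of $|p(a|x)-p(a|y)|$ over all $a$ and all pasts $x,y$ which share their $l$ most recent symbols. We call the chain \emph{irreducible and aperiodic} if its canonical Markov approximations are. Explicitly, for each $l$, consider the directed graph whose vertices and edges are the words of positive probability of lengths $l$ and $l+1$. We require that, for some $q$, any two vertices be joined by a path of exactly $q$ edges.

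\begin{proposition}\label{chains}
Suppose that $\delta>0$ and $\sum_l\beta_l^2<\infty$. If the chain is irreducible and aperiodic, then $\bf H_1$ holds. If $p$ never vanishes, then $\bf H_1$ and $\bf H_2$ hold for every nonconstant $f$.
\end{proposition}

Collet, Duarte and Galves (2005, Theorem 2.1) obtain $\Delta_{k,m_k}\to0$ under $\bf H_3$, $\delta>0$ and
\[
c:=-\limsup_{l\to\infty}\frac{\ln\beta_l}{l}>18\ln\frac1\delta,\qquad
m_k=[e^{\alpha k}],\qquad 5\ln\frac1\delta<\alpha<c-\ln\frac1\delta ,
\]
where $[\,\cdot\,]$ is the integer part. Irreducibility and aperiodicity are implicit there, as the proof uses them for the Markov approximations. Their theorem is therefore contained in Theorem \ref{boot}(a), which allows for instance $\beta_l=O(l^{-1/2-\eps})$ together with any $m_k\ge(\ln k)^{2+\eps}$. The exponent $2$ in Proposition \ref{chains} cannot be raised. For each $r>2$, Berger, Hoffman and Sidoravicius (2018) construct a kernel bounded away from zero, with $\sum_l\beta_l^r<\infty$, which has two stationary laws. The average of these laws is not ergodic.

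The statistic (\ref{stat}) is normalized by its own conditional variance, so its normality does not by itself show that the bootstrap reproduces the fluctuations of $\hat\mu$. The next theorem does. Put
\[
\Gamma_{k,m}=|\hat\sigma^2_{k,m}-\sigma^2|+
\sup_x\big|\pro^*\big(\sqrt{L^*}(\mu^*-\hat\mu)\le x\big)-\Phi(x/\sigma)\big| .
\]

\begin{theorem}\label{valid}
Assume $\bf H_1$ and $\bf H_3$.
\begin{enumerate}
\item[(a)] If $m_k\to\infty$, then $\sqrt{L_{k,m_k}}\,(\hat\mu_{k,m_k}-\mu)$ converges in distribution to $\mathcal N(0,\sigma^2)$, and $\Gamma_{k,m_k}\to0$ in probability. The last convergence is almost sure if and only if $\lambda=0$.
\item[(b)] Almost surely, $\Gamma_{k,m}\to0$ along every sequence of pairs $(k,m)$ with $k\to\infty$ and $m/(\ln k)^2\to\infty$.
\end{enumerate}
\end{theorem}

In (b) the pairs may depend on the data. For example, given $X_1,\ldots,X_n$, take $m=\lceil\sqrt n\,\rceil$ and the largest $k$ with $R_m(k)+k-1\le n$. Then $k\le n$, and $k\to\infty$ by the ergodic theorem. This rule is strongly consistent and needs no knowledge of the chain.

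Behind the threshold lies an exact formula for the weight of the largest block, which also measures the failure of the procedure when $\lambda>0$.

\begin{theorem}\label{share}
Assume $\bf H_1$ and $\bf H_2$, and let $m_k\to\infty$. Then almost surely
\[
\limsup_{k\to\infty}Q_{k,m_k}=\frac{\lambda^2}{2+\lambda^2},
\]
where the right side is $1$ if $\lambda=\infty$. Under $\bf H_3$ we also have, almost surely,
\[
\limsup_{k\to\infty}\hat\sigma^2_{k,m_k}=\sigma^2\Big(1+\frac{\lambda^2}{2}\Big).
\]
\end{theorem}

\section{Preliminary results.}\label{preliminary}

In Sections \ref{preliminary} to \ref{proofboot} we assume $\bf H_1$ and $\bf H_2$. We put $M=\max_a|f(a)-\mu|$. The letter $C$ denotes constants which do not depend on $k$, on $m$ or on the words considered.

We use the following known result. Its first assertion is Theorem 18.2.3 of Ibragimov and Linnik (1971). For the second see Ibragimov (1975) or Peligrad (1985).

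\medskip
\noindent{\bf Theorem.} {\sl Let $S_n$ be the partial sums of a bounded, centred, stationary $\varphi$-mixing sequence, with $s_n^2=\var(S_n)\to\infty$. Then $s_n^2/n$ is slowly varying, and $(S_{[nt]}/s_n)_{0\le t\le1}$ converges in distribution to standard Brownian motion.}
\medskip

By slow variation, this invariance principle holds on every bounded time interval.

Let $\pro_0$ be a regular conditional probability given $\F_0$. By the definition of $\varphi$, almost surely
\begin{equation}\label{mix}
|\pro_0(G)-\pro(G)|\le\varphi(g)\qquad\text{for all }G\in\sigma(X_j:j\ge g).
\end{equation}
We say that $w\in A^k$ \emph{occurs at time $n$} if $X_{n-k+1,n}=w$. Let $\tau$ be the first time $n\ge1$ at which $w$ occurs. This occurrence may overlap the past. When $p_w=\pro(W_k=w)$ is positive, $\tau$ is finite by ergodicity, and we set
\begin{equation}\label{scales}
N=\lceil1/p_w\rceil,\qquad s=s_N,\qquad Y=S_\tau/s,\qquad \kappa=\pro_0(\tau\le2k).
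\end{equation}
The word $w$ is \emph{good} if $p_w>0$ and $w$ has no period $j\le k/2$. Two occurrences of a good word are more than $k/2$ apart. Let $G_k$ be the event that $W_k$ is good.

The estimates of this section are almost sure bounds for $\pro_0$. They remain valid when time $0$ is replaced by a stopping time $T$, on $\{T<\infty\}$, with $\pro(\cdot|\F_T)$ in place of $\pro_0$, with $S_{T+n}-S_T$ in place of $S_n$, and with an $\F_T$-measurable word $w$. To see this, split according to the values of $T$ and $w$ and use stationarity. We call this \emph{restarting at $T$}.

\begin{lemma}\label{words}
There are $C$ and $\theta\in(0,1)$ such that, for all $1\le j\le k$ and $w\in A^k$,
\[
\pro_0(W_k=w)\le C\theta^k,\qquad \pro_0(j\le\tau\le2k)\le C\theta^j,\qquad \pro(G_k^c)\le C\theta^{k/2}.
\]
\end{lemma}

\begin{proof}
By $\bf H_2$ the variable $X_0$ is not constant. So there are $g$ and $\theta_0<1$ with $\max_a\pro(X_0=a)+\varphi(g)=\theta_0^g$. Applying (\ref{mix}) successively to the coordinates $g,2g,\ldots$ gives $\pro_0(W_k=w)\le C\theta_0^k$. An occurrence at time $n\ge1$ prescribes $\min(n,k)$ consecutive symbols after time $0$. Hence
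\[
\pro_0(j\le\tau\le2k)\le C\sum_{n=j}^{2k}\theta_0^{\min(n,k)}\le C\theta_0^{j/2}.
\]
If $W_k$ has period $j$, then $X_{j+1,k}$ is a given function of $X_{1,j}$, and this has probability at most $C\theta_0^{k-j}$. Sum over $j\le k/2$, and take $\theta=\sqrt{\theta_0}$.
\end{proof}

In particular $N\ge\theta^{-k}/C$. Since $s_n\ge n^{1/3}$ for large $n$, we have, uniformly in $w$,
\begin{equation}\label{small}
kp_w\to0\quad\text{and}\quad k/s\to0\qquad\text{as }k\to\infty.
\end{equation}
Moreover,
\begin{equation}\label{kappa}
\kappa\le C\theta^{k/2}\qquad\text{if $w$ is good and occurs at time }0 .
\end{equation}

Let $\mathcal E$ be the exponential law of mean one. Let $\Lambda$ be the Laplace law of variance one, with density $e^{-\sqrt2|x|}/\sqrt2$ and characteristic function $(1+u^2/2)^{-1}$.

\begin{lemma}\label{laplace}
There is a sequence $\eps_k\to0$ such that, for every good $w\in A^k$ and every interval $J$,
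\begin{align*}
\mathcal E(J)-\eps_k-\kappa&\le\pro_0(\tau/N\in J,\ \tau>2k)\le\mathcal E(J)+\eps_k,\\
\Lambda(J)-\eps_k-\kappa&\le\pro_0(Y\in J,\ \tau>2k)\le\Lambda(J)+\eps_k .
\end{align*}
\end{lemma}

\begin{proof}
Let $\tau'$ be the first occurrence of $w$ after time $2k$, and $Y'=(S_{\tau'}-S_k)/s$. Both are functions of $(X_j)_{j>k}$, so (\ref{mix}) applies to them with $g=k$. On $\{\tau>2k\}$ we have $\tau=\tau'$ and $|Y-Y'|\le Mk/s$. Also $\pro(\tau\le2k)\le2kp_w$. In view of (\ref{small}), and since $\mathcal E$ and $\Lambda$ have bounded densities, it suffices to prove the following. Along any sequence of good words with $k\to\infty$, the laws of $\tau/N$ and $Y$ under $\pro$ converge to $\mathcal E$ and $\Lambda$.

Let $O$ be the event that $w$ occurs at time $0$, and $u_n=\pro(\tau>n)$. Stationarity gives $u_n-u_{n+1}=p_w\,\pro(\tau>n|O)$. Comparing $\tau$ with $\tau'$ and using (\ref{kappa}), we get
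\[
|\pro(\tau>n|O)-u_n|\le\eta:=\varphi(k)+C\theta^{k/2}+2kp_w .
\]
Thus $|u_{n+1}-(1-p_w)u_n|\le p_w\eta$, and by induction $|u_n-(1-p_w)^n|\le\eta$. This proves the convergence of $\tau/N$.

Next fix $u\in\mathbb R$ and an integer $\ell\ge1$, and let $b=[N/\ell]$. Put $U_j=(S_{jb}-S_{(j-1)b})/s$, and let $E_j$ be the indicator that $w$ occurs in the window $((j-1)b,jb]$. Removing the first $2k$ times from a window changes $U_j$ by at most $2Mk/s$, and changes $E_j$ with probability at most $2kp_w$. After this removal, different windows depend on stretches of the chain at distance at least $k$. By $\bf H_1$, any fixed number of the identically distributed pairs $(U_j,E_j)$ are therefore asymptotically independent.

Let $\nu=\lceil\tau/b\rceil$ be the first $j$ with $E_j=1$. Put $q=\esp E_1$ and $\chi=\esp\big(e^{iuU_1}(1-E_1)\big)$. By the first part, $\nu$ is tight and $q\to1-e^{-1/\ell}$. Since $|\chi|\le1-q$, splitting according to $\nu$ gives
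\begin{equation}\label{geom}
\esp\exp\big(iuS_{(\nu-1)b}/s\big)=\sum_{j\ge1}\chi^{j-1}q+o(1)=\frac q{1-\chi}+o(1).
\end{equation}
We have
\[
1-\chi=q+\esp\big(1-e^{iuU_1}\big)-\esp\big((1-e^{iuU_1})E_1\big).
\]
As $U_1$ converges in law to $\mathcal N(0,1/\ell)$, the second term tends to $1-e^{-u^2/(2\ell)}$. By H\"older's inequality, the upper limit of the modulus of the third term is at most $(3u^4\ell^{-2})^{1/4}\ell^{-3/4}=O(\ell^{-5/4})$. Hence (\ref{geom}) tends to $(1+u^2/2)^{-1}$ when $k\to\infty$ and then $\ell\to\infty$. Finally, $0<\tau-(\nu-1)b\le N/\ell$ and $\tau/N$ is tight. By the invariance principle, $Y-S_{(\nu-1)b}/s$ tends to zero in probability in the same iterated limit. This proves the convergence of $Y$.
\end{proof}

The next two lemmas show that the exponent $\sqrt2$ governs the tails of $Y$ at all scales. The proof of the first combines the classical stopping arguments of Ottaviani and Hoffmann-J\o rgensen.

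\begin{lemma}\label{upper}
Let $0<a<\sqrt2$. There is $C_a$ such that, for all large $k$, all good $w\in A^k$ and all $x\ge0$,
\[
\pro_0(\tau>xN)\le2^{1-x},\qquad \pro_0(|Y|>x)\le C_ae^{-ax}.
\]
\end{lemma}

\begin{proof}
Take $k$ so large that $2k<N$ and $2Mk<s$. By Lemma \ref{laplace}, $\pro_0(\tau>N)\le1/2$ for large $k$. Restarting at $N,2N,\ldots$ gives $\pro_0(\tau>jN)\le2^{-j}$, and the first bound follows.

Let $\psi(x)$ be the essential supremum of $\pro_0(\max_{n\le\tau}|S_n|>xs)$. By the invariance principle, (\ref{small}), and (\ref{mix}) applied to the sums $S_n-S_k$, there is $K$ such that $\pro_0(\max_{n\le2N}|S_n|>Ks)\le1/4$ for large $k$. Consequently
\begin{equation}\label{half}
\psi(K)\le1/2 .
\end{equation}
Let $\rho$ be the first time at which $|S_n|>xs$. Then $|S_\rho|\le(x+1)s$, so restarting at $\rho$ on $\{\rho<\tau\}$ yields
\begin{equation}\label{submult}
\psi(x+y+1)\le\psi(x)\psi(y),\qquad x,y\ge0 .
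\end{equation}
The same restart and (\ref{half}) give $\pro_0(\rho\le\tau)\le2\pro_0(|Y|>x-K)$. Since $|Y|>1$ forces $\tau>2k$, Lemma \ref{laplace} shows that
\[
\psi(x)\le2e^{-\sqrt2(x-K)}+4\eps_k,\qquad x\ge K+1 .
\]
Choose $x_0\ge K+1$ with $2e^{-\sqrt2(x_0-K)}<e^{-a(x_0+1)}$. Then $\psi(x_0)\le e^{-a(x_0+1)}$ for large $k$. By (\ref{submult}), $\psi(j(x_0+1))\le e^{-aj(x_0+1)}$ for all $j\ge1$, which gives the second bound.
\end{proof}

\begin{lemma}\label{lower}
Let $a>\sqrt2$. There are $c_a>0$ and $r>0$ such that, for all large $k$, all good $w\in A^k$ and all $x\ge0$, on the event $\{\kappa\le r\}$,
\[
\pro_0(Y>x)\ge c_ae^{-ax},\qquad \pro_0(Y<-x)\ge c_ae^{-ax}.
\]
\end{lemma}

\begin{proof}
Choose $t\ge2$ such that $r:=\frac18e^{-\sqrt2(t+1)}\ge e^{-at}$. Note that $\Lambda((t+1,\infty))=4r$. Take $k$ so large that $(2k+1)M<s$. Let $\rho_j$ be the first $n\ge0$ with $S_n\ge jts$, and $\pi_j=\pro_0(\rho_j<\tau)$. Thus $\pi_0=1$, and $0\le S_{\rho_j}-jts\le M$ when $\rho_j$ is finite.

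If $\rho_j<\tau$ and $S_\tau-S_{\rho_j}>(t+1)s$, then $S_{\tau-1}>(j+1)ts$, so $\rho_{j+1}<\tau$. Lemma \ref{laplace}, restarted at $\rho_j$, gives
\begin{equation}\label{rec}
\pi_{j+1}\ge(4r-\eps_k)\pi_j-\pro_0(\rho_j<\tau\le\rho_j+2k).
\end{equation}
For $j=0$ the last term is $\kappa$. For $j\ge1$ its event implies
\[
\rho_{j-1}<\tau\quad\text{and}\quad|S_\tau-S_{\rho_{j-1}}-ts|\le(2k+1)M ,
\]
and these force $\tau-\rho_{j-1}>2k$. By Lemma \ref{laplace}, restarted at $\rho_{j-1}$, the last term of (\ref{rec}) is then at most $\eta_k\pi_{j-1}$, where $\eta_k=\eps_k+2(2k+1)M/s$.

For large $k$ we have $\eps_k\le r$ and $\eta_k\le r^2$. On $\{\kappa\le r\}$ we obtain $\pi_1\ge r\pi_0$ and $\pi_{j+1}\ge3r\pi_j-r^2\pi_{j-1}$. By induction $\pi_{j+1}\ge r\pi_j$ for all $j$, so $\pi_j\ge e^{-ajt}$. Restarting at $\rho_j$ and using (\ref{half}) gives
\[
\pro_0(Y\ge jt-K)\ge\tfrac12e^{-ajt}.
\]
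Taking the least $j$ with $jt-K>x$ proves the first bound. For the second, replace $f$ by $-f$.
\end{proof}

\section{Proof of Theorem \ref{share}.}\label{proofshare}

From now on $N$ and $s$ are given by (\ref{scales}) with $w=W_k$, so they are $\F_k$-measurable. The times $T_i=T_i(k)=R_i(k)+k-1$ are the successive occurrences of $W_k$ from $T_0=k$ on. They are stopping times. Put
\[
d_i=D_i/N,\qquad Y_i=(S_{T_i}-S_{T_{i-1}})/s,\qquad z_i=Z_i/s .
\]
Since the same word starts at every $R_i$, the difference $S_{T_i}-S_{R_i-1}$ does not depend on $i$. Hence $sY_i$ is exactly the sum of $f-\mu$ over the $i$th block, and
\begin{equation}\label{centre}
z_i=Y_i-\gamma d_i,\qquad \gamma=\sum_{j=1}^mY_j\Big/\sum_{j=1}^md_j .
\end{equation}
The pair $(d_i,Y_i)$ is $\F_{T_i}$-measurable, and it is the pair $(\tau/N,Y)$ restarted at $T_{i-1}$. On $G_k$, Lemmas \ref{laplace} and \ref{upper} apply to it, with $\kappa$ bounded by (\ref{kappa}).

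We truncate at the level $m^{1/20}$. Let
\[
\bar Y_i=Y_i\one_{\{|Y_i|\le m^{1/20}\}},\qquad \bar d_i=d_i\one_{\{d_i\le m^{1/20}\}},
\]
\[
B_{k,m}=\sum_{i=1}^m|Y_i-\bar Y_i|,\qquad B'_{k,m}=\sum_{i=1}^m(d_i-\bar d_i).
\]

\begin{lemma}\label{big}
Let $0<a<\sqrt2$. There is $C_a$ such that, for all large $k$, all $m\ge1$ and all $x\ge0$,
\[
\pro(G_k,\ B_{k,m}>x)\le C_ae^{-ax},\qquad \pro(G_k,\ B'_{k,m}>x)\le Ce^{-x/2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{upper} with an exponent $a'\in(a,\sqrt2)$. On $G_k$,
\[
\esp\big(e^{a|Y_i-\bar Y_i|}\,\big|\,\F_{T_{i-1}}\big)\le1+C\exp\big(-(a'-a)m^{1/20}\big).
\]
The $m$th power of the right side is bounded in $m$. By successive conditioning, $\esp(\one_{G_k}e^{aB_{k,m}})$ is bounded, and Markov's inequality gives the first claim. The second is proved in the same way, since $1/2<\ln2$.
\end{proof}

For $0<\eps\le1/4$, let $\Omega_{k,m}(\eps)$ be the event on which the following inequalities hold, with $i$ running from $1$ to $m$:
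\begin{gather}
\Big|\frac1m\sum\bar Y_i^2-1\Big|\le\eps,\qquad\Big|\frac1m\sum d_i-1\Big|\le\eps,\qquad\max d_i\le\eps m,\label{om1}\\
\sum(z_i-Y_i)^2\le\eps^2m,\qquad\sum|z_i|^3\le40m+4(B+B')^3.\label{om2}
\end{gather}

\begin{lemma}\label{regular}
For every $\eps\in(0,1/4]$ and every $a>0$ there is $n_0$ such that
\[
\pro\big(G_k\setminus\Omega_{k,m}(\eps)\big)\le e^{-a\sqrt m}\qquad\text{for all }k,m\ge n_0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{big}, outside a subset of $G_k$ of probability at most $Ce^{-2a\sqrt m}$, we have $B,B'\le4a\sqrt m$. Put $K_1=3+16a^2$ and $\eta=\eps/(4\sqrt{K_1})$.

On $G_k$, the conditional expectations given $\F_{T_{i-1}}$ of
\[
\bar Y_i,\quad\bar Y_i^2,\quad|\bar Y_i|^3,\quad\bar d_i,\quad\bar d_i^{\,2},\quad\bar d_i^{\,3}
\]
converge to $0$, $1$, $3/\sqrt2$, $1$, $2$, $6$ as $k,m\to\infty$, uniformly in $i$ and in the realization. Indeed, Lemma \ref{laplace} and (\ref{kappa}) give uniform convergence of the conditional distribution functions, and Lemma \ref{upper} gives uniform integrability. Take $k,m$ so large that all six errors are at most $\eta/2$. The six variables are bounded by $m^{3/20}$. By the Azuma--Hoeffding inequality, their averages over $i\le m$ are all within $\eta$ of the six limits, outside a subset of $G_k$ of probability at most $12\exp(-\eta^2m^{7/10}/32)$.

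For large $m$ the two exceptional probabilities add up to at most $e^{-a\sqrt m}$. On the rest of $G_k$, for large $m$,
\[
\Big|\frac1m\sum Y_i\Big|\le2\eta,\qquad\Big|\frac1m\sum d_i-1\Big|\le2\eta,\qquad\sum d_i^2\le3m+B'^2\le K_1m .
\]
So (\ref{om1}) holds for large $m$, and $|\gamma|\le4\eta\le1$. By (\ref{centre}),
\[
\sum(z_i-Y_i)^2\le16\eta^2K_1m=\eps^2m
\]
and
\[
\sum|z_i|^3\le4\sum|Y_i|^3+4\sum d_i^3\le4(3m+B^3)+4(7m+B'^3).
\]
This gives (\ref{om2}).
\end{proof}

We record what $\Omega_{k,m}(\eps)$ implies for $Q$ and $\hat\sigma^2$. Put
\[
v=\frac1m\sum z_i^2,\qquad y=\frac{\max|Y_i|}{\sqrt m},\qquad h=\Big(\frac1m\sum(Y_i-\bar Y_i)^2\Big)^{1/2}.
\]
We have $\sum Y_i^2=\sum\bar Y_i^2+mh^2$. By the triangle inequality in $\mathbb R^m$, on $\Omega_{k,m}(\eps)$,
\begin{equation}\label{determ}
\big|\sqrt v-\sqrt{1+h^2}\big|\le2\eps,\qquad\big|\sqrt{Qv}-y\big|\le\eps,\qquad
y-m^{-9/20}\le h\le\frac B{\sqrt m}.
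\end{equation}
Furthermore,
\begin{equation}\label{sigma}
\hat\sigma^2=\frac{s_N^2}{N}\cdot\frac{v}{m^{-1}\sum d_i},
\end{equation}
and under $\bf H_3$ the first factor tends to $\sigma^2$ as $k\to\infty$, uniformly in the realization.

The next lemma produces a large block infinitely often. Its proof has to deal with the fact that all values of $k$ use the same trajectory.

\begin{lemma}\label{often}
Suppose that $m_k\to\infty$, $0<x<\lambda/\sqrt2$ and $0<\eps<\min(x,1/4)$. Almost surely there are infinitely many $k$ for which, with $m=m_k$,
\begin{equation}\label{event}
\Omega_{k,m}(\eps)\text{ holds},\qquad|Y_1|>(x-\eps)\sqrt m,\qquad B_{k,m}\le(x+\eps)\sqrt m .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=\sqrt2\,x$ and fix $u'\in(u,\lambda)$. The sets $\mathcal K_m=\{k:m_k=m\}$ are finite. For infinitely many $m$ they have at least $e^{u'\sqrt m}$ elements. Otherwise $\sum_ke^{-a\sqrt{m_k}}=\sum_m|\mathcal K_m|e^{-a\sqrt m}$ would converge for all $a>u'$, contrary to $u'<\lambda$. We let $m\to\infty$ through these values.

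Let $n=\lceil e^{u\sqrt m}\rceil$. By keeping every $m$th element of $\mathcal K_m$ we find, for large $m$, elements $k_0<k_1<\cdots<k_n$ of $\mathcal K_m$ with $k_0\ge m$ and $k_j-k_{j-1}\ge m$. Write $T^{(j)}=T_1(k_j)$. Let $F_j\in\F_{T^{(j)}}$ be the event that $|Y_1|>(x-\eps)\sqrt m$ for $k=k_j$.

Since $R_1(k)$ is nondecreasing in $k$, we have $T^{(j)}\ge T^{(j-1)}+m$. On $G_{k_j}$ we also have $T^{(j)}>k_j+k_j/2\ge k_j+m/2$. For $j\ge1$ consider the stopping time
\[
\rho_j=\max\big(k_j,T^{(j-1)}\big).
\]
The word $W_{k_j}$ is $\F_{\rho_j}$-measurable. On $G_{k_j}$ its first occurrence after $\rho_j$ is $T^{(j)}$, and $T^{(j)}-\rho_j\ge m/2$. By Lemma \ref{words}, the quantity $\kappa$ restarted at $\rho_j$ is then at most $C\theta^{m/2}$. So Lemma \ref{lower} applies at $\rho_j$ when $m$ is large. In the decomposition
\[
S_{T^{(j)}}-S_{k_j}=(S_{\rho_j}-S_{k_j})+(S_{T^{(j)}}-S_{\rho_j}),
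\]
the first term is $\F_{\rho_j}$-measurable. We apply Lemma \ref{lower} to the second term, in the direction given by the sign of the first. Choosing $a>\sqrt2$ with $a(x-\eps)<u$, we obtain
\[
\pro(F_j|\F_{\rho_j})\ge c_ae^{-a(x-\eps)\sqrt m}\qquad\text{on }G_{k_j}.
\]
The events $F_i$ and $G_{k_i}$ with $i<j$ belong to $\F_{\rho_j}$. Therefore
\[
\pro\Big(\bigcap_{j=1}^n(G_{k_j}\setminus F_j)\Big)\le\big(1-c_ae^{-a(x-\eps)\sqrt m}\big)^n\longrightarrow0 .
\]

Now choose $a'<\sqrt2$ with $a'(x+\eps)>u$. By Lemmas \ref{words}, \ref{regular} and \ref{big}, the probability that one of the events $G_{k_j}$, $\Omega_{k_j,m}(\eps)$, $\{B_{k_j,m}\le(x+\eps)\sqrt m\}$ fails for some $1\le j\le n$ is at most
\[
C\theta^{m/2}+ne^{-2u\sqrt m}+Cne^{-a'(x+\eps)\sqrt m}\longrightarrow0 .
\]
So, with probability tending to one, (\ref{event}) holds for some $k\ge m$. The events ``(\ref{event}) holds for some $k\ge l$'' decrease with $l$, so they all have probability one.
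\end{proof}

We can now prove Theorem \ref{share}. For the upper bounds we may assume $\lambda<\infty$. Given $x>\lambda/\sqrt2$, choose $a<\sqrt2$ with $ax>\lambda$. By Lemma \ref{big}, the probabilities $\pro(G_k,\,B_{k,m_k}>x\sqrt{m_k})$ are summable. So are $\pro(G_k^c)$ and, by Lemma \ref{regular}, $\pro(G_k\setminus\Omega_{k,m_k}(\eps))$ for each $\eps$. The Borel--Cantelli Lemma and (\ref{determ}) give, almost surely,
\[
\limsup_kh\le\frac\lambda{\sqrt2},\qquad v=1+h^2+o(1),\qquad Q\le\frac{h^2}{1+h^2}+o(1),
\]
and $m_k^{-1}\sum d_i\to1$. Together with (\ref{sigma}), this proves both upper bounds. If $\lambda=0$ it also gives $v\to1$, which settles that case.

For the lower bounds let $0<x<\lambda/\sqrt2$, and apply Lemma \ref{often} with a sequence of values of $\eps$ tending to zero. By (\ref{determ}), almost surely there is a subsequence along which $y\to x$, $h\to x$, $v\to1+x^2$ and $m_k^{-1}\sum d_i\to1$. Along it $Q\to x^2/(1+x^2)$ and, under $\bf H_3$, $\hat\sigma^2\to\sigma^2(1+x^2)$. Letting $x$ increase to $\lambda/\sqrt2$ completes the proof.\qed

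\section{Proof of Theorems \ref{boot} and \ref{valid}.}\label{proofboot}

Given the chain, the variables $Z_{I_l}$ are independent, identically distributed and centred. When $V>0$, the Berry--Esseen theorem gives, with an absolute constant $C_0$,
\begin{equation}\label{BE}
\Delta_{k,m}\le C_0\,\frac{\sum|z_i|^3}{(mv)^{3/2}}\le C_0\sqrt{Q_{k,m}} .
\end{equation}

\begin{lemma}\label{dev}
For every $\eta>0$ there are $c>0$ and $n_0$ such that
\[
\pro(G_k,\ \Delta_{k,m}>\eta)\le e^{-c\sqrt m}\qquad\text{for all }k,m\ge n_0 .
\]
Under $\bf H_3$ the same is true of $\Gamma_{k,m}$.
\end{lemma}

\begin{proof}
Consider the event $\Omega_{k,m}(\eps)\cap\{B_{k,m}\le\eps\sqrt m\}$. By Lemmas \ref{big} and \ref{regular}, its complement in $G_k$ has probability at most $Ce^{-\eps\sqrt m}$ for large $k,m$. On this event, (\ref{determ}) shows that $Q$ and $|v-1|$ are as small as we wish, uniformly, if $\eps$ is small and $m$ is large. The first claim follows from (\ref{BE}).

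Under $\bf H_3$, formula (\ref{sigma}) shows that $|\hat\sigma^2-\sigma^2|$ is also uniformly small on this event, for large $k$. Moreover $\esp^*L^*=L$ and
\[
\var^*\Big(\frac{L^*}L\Big)\le\frac{\sum d_i^2}{(\sum d_i)^2}\le\frac{\max d_i}{\sum d_i}\le2\eps .
\]
Since $\sqrt{L^*}(\mu^*-\hat\mu)=t^*\,\hat\sigma\sqrt{L/L^*}$, Slutsky's lemma gives the second claim.
\end{proof}

We shall also use the following elementary bound. If $c\sqrt K\ge4$, then
\begin{equation}\label{double}
\sum_{k\ge1}\ \sum_{m>K(\ln k)^2}e^{-c\sqrt m}\le\sum_{k\ge1}k^{-2}\sum_{m\ge1}e^{-c\sqrt m/2}<\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{boot}]
Suppose first that $m_k$ does not tend to infinity. Then $\lambda=\infty$, and $m_k$ equals some fixed $m$ for infinitely many $k$. For these $k$, either $V=0$ or the bootstrap law has an atom of mass at least $m^{-m}$. Thus $\Delta_{k,m}\ge m^{-m}/2$, and (a) and (b) hold in this case.

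Now let $m_k\to\infty$. Lemmas \ref{words} and \ref{dev} give convergence in probability. With the Borel--Cantelli Lemma they give almost sure convergence when $\lambda=0$.

For the converse, fix a realization for which $\Delta_{k,m_k}\to0$. The summands $Z_{I_l}/\sqrt V$ of (\ref{stat}) have variance $1/m_k\to0$. By Feller's converse to the Lindeberg theorem, for each $\eps>0$,
\[
\sum_{i=1}^{m_k}\frac{Z_i^2}V\,\one_{\{Z_i^2>\eps V\}}\longrightarrow0 .
\]
Hence $Q_{k,m_k}\to0$. If $\lambda>0$, Theorem \ref{share} shows that such realizations have probability zero. This proves (a) and (b).

The bound in (c) is trivial for $m\le(\ln k)^2$ if $C\ge1$. For the remaining pairs, Lemma \ref{big} gives
\[
\pro\big(G_k,\ B+B'>6\ln(km)\big)\le C(km)^{-2}.
\]
Combine this with Lemma \ref{words}, Lemma \ref{regular} for $a=4$, and (\ref{double}). Almost surely, for all large $k$ and all $m>(\ln k)^2$, the event $\Omega_{k,m}(1/4)$ holds and $B+B'\le6\ln(km)$. Then $v\ge1/4$ by (\ref{determ}), and (\ref{BE}) and (\ref{om2}) yield
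\[
\Delta_{k,m}\le8C_0\,m^{-3/2}\big(40m+864(\ln k+\ln m)^3\big).
\]
Since $(\ln m)^3/m$ is bounded, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{valid}]
Let $m_k\to\infty$. By Lemmas \ref{words} and \ref{dev}, $\Gamma_{k,m_k}\to0$ in probability, and almost surely if $\lambda=0$. If $\lambda>0$, then $\limsup_k\hat\sigma^2_{k,m_k}>\sigma^2$ by Theorem \ref{share}, so almost sure convergence fails.

For (b), let $\eta>0$. By Lemmas \ref{words} and \ref{dev} and by (\ref{double}), there is $K$ such that almost surely $\Gamma_{k,m}\le\eta$ for all large $k$ and all $m>K(\ln k)^2$. We then let $\eta$ run through the positive rationals.

It remains to find the limit law of $\sqrt L(\hat\mu-\mu)=S_L/\sqrt L$. Put $n_k=m_kN$. This is a function of $W_k$, and $n_k\ge\theta^{-k}/C$. Given $W_k$, the law of $(X_j)_{j>2k}$ is within $\varphi(k)$ of its stationary law in total variation. The first $2k$ terms contribute at most $2Mk=o(\sqrt{n_k})$ to the partial sums. By the invariance principle, $\big(S_{[n_kt]}/(\sigma\sqrt{n_k})\big)_{0\le t\le2}$ therefore converges in distribution to standard Brownian motion. By Lemma \ref{regular}, $L/n_k\to1$ in probability. Evaluating the process at $t=L/n_k$ gives the limit $\mathcal N(0,\sigma^2)$ for $S_L/\sqrt L$.
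\end{proof}

\section{Proof of Proposition \ref{chains}.}\label{proofchains}

The comparison of two futures under square summability is the idea of Johansson and \"Oberg (2003), and for positive kernels the mixing statement is close to results of Gallesco, Gallo and Takahashi (2018). We include a proof because we need uniformity in the past and allow forbidden transitions.

Let $P_x$ be the law of $(X_n)_{n\ge1}$ generated by $p$ from the past $x$. Take $l$ with $\beta_l<\delta$, and pasts $x,y$ sharing their last $l$ symbols. After the same $j$ symbols are appended to both, the two transition laws have the same support. Their relative entropy is at most their $\chi^2$ divergence, hence at most $|A|\beta_{l+j}^2/\delta$. By the chain rule, the relative entropy of the futures satisfies
\begin{equation}\label{entropy}
H(P_x|P_y)\le\frac{|A|}\delta\sum_{j\ge l}\beta_j^2=:2r_l^2 ,
\end{equation}
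and $r_l\to0$. Apply Pinsker's inequality and average over $y$. For $G\in\sigma(X_j:j>n)$ we get
\begin{equation}\label{local}
\big|\pro(G|\F_n)-\pro(G|X_{n-l+1,n})\big|\le r_l .
\end{equation}

We claim that the future tail $\sigma$-field is trivial. Fix $l$ as above with $r_l<1/4$, and let $G$ be a tail event with $\pro(G)>0$. Since $\pro(G|\F_n)\to\one_G$, for each large $n$ we have $\pro(G|\F_n)>3/4$ with positive probability. By (\ref{local}) there is a word $u_n\in A^l$ of positive probability such that $\pro(G|\F_n)\ge1/4$ on $\{X_{n-l+1,n}=u_n\}$. As $\beta_l<\delta$, each edge of the graph of words of length $l$ has probability at least $\delta$ from every past which ends in its initial vertex. Irreducibility and aperiodicity then give $\pro(G|\F_{n-q})\ge\delta^q/4$ almost surely, with $q$ independent of $n$. Letting $n\to\infty$ shows that $\pro(G)=1$.

Now let $l$ be any large integer and $u\in A^l$ a word of positive probability. By tail triviality and backward martingale convergence,
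\[
\sup_{G\in\sigma(X_j:j\ge g)}\big|\pro(G|X_{-l+1,0}=u)-\pro(G)\big|\longrightarrow0\qquad\text{as }g\to\infty .
\]
There are finitely many such words, so (\ref{local}) gives $\limsup_g\varphi(g)\le r_l$. Letting $l\to\infty$ proves $\bf H_1$.

Finally suppose that $p$ never vanishes. Then the chain is irreducible and aperiodic. Moreover (\ref{entropy}) holds with $l=0$, so all the laws $P_x$ are equivalent. Suppose that $\bf H_2$ fails. Write $\xi_j=f(X_j)-\mu$ and let $\mathsf T$ be the shift. Along a subsequence, $\sum_{j=1}^n\xi_j$ and $\sum_{j=-n+1}^0\xi_j$ converge weakly in $L^2$. Their limits $U_+$ and $U_-$ are functions of the future and of the past, respectively. By mixing, $\xi_n\to0$ weakly as $|n|\to\infty$, so
\[
U_+-U_+\circ\mathsf T=\xi_1=U_-\circ\mathsf T-U_- .
\]
Thus $U_++U_-$ is invariant and centred, and it vanishes by ergodicity. For almost every past $x$ we therefore have $U_+=-U_-(x)$, $P_x$-almost surely. Since the laws $P_x$ are equivalent, $U_-$ is constant, and so $\xi_1=0$ almost surely. Every symbol has positive probability, so $f$ is constant.\qed

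\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abadi, M. and Saussol, B. (2011). Hitting and returning to rare events for all alpha-mixing processes. {\em Stochastic Process. Appl.} {\bf 121}, 314--323.

Athreya, K. B. and Fuh, C. D. (1992). Bootstrapping Markov chains: countable case. {\em J. Statist. Plann. Inference} {\bf 33}, 311--331.

Berger, N., Hoffman, C. and Sidoravicius, V. (2018). Non-uniqueness for specifications in $\ell^{2+\epsilon}$. {\em Ergodic Theory Dynam. Systems} {\bf 38}, 1342--1352.

Bertail, P. and Cl\'emen\c con, S. (2006). Regenerative block bootstrap for Markov chains. {\em Bernoulli} {\bf 12}, 689--712.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. {\em Ann. Statist.} {\bf 14}, 1171--1179.

Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

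Datta, S. and McCormick, W. P. (1993). Regeneration-based bootstrap for Markov chains. {\em Canad. J. Statist.} {\bf 21}, 181--193.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. {\em Ann. Statist.} {\bf 7}, 1--26.

Gallesco, C., Gallo, S. and Takahashi, D. Y. (2018). Dynamic uniqueness for stochastic chains with unbounded memory. {\em Stochastic Process. Appl.} {\bf 128}, 689--706.

Galves, A. and Schmitt, B. (1997). Inequalities for hitting times in mixing dynamical systems. {\em Random Comput. Dynam.} {\bf 5}, 337--347.

Hirata, M., Saussol, B. and Vaienti, S. (1999). Statistics of return times: a general framework and new applications. {\em Comm. Math. Phys.} {\bf 206}, 33--55.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. {\em Theory Probab. Appl.} {\bf 20}, 135--141.

Ibragimov, I. A. and Linnik, Yu. V. (1971). {\em Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

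Johansson, A. and \"Oberg, A. (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. {\em Math. Res. Lett.} {\bf 10}, 587--601.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. {\em Ann. Statist.} {\bf 17}, 1217--1241.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. {\em Theory Probab. Appl.} {\bf 14}, 51--64.

Peligrad, M. (1985). An invariance principle for $\phi$-mixing sequences. {\em Ann. Probab.} {\bf 13}, 1304--1313.

Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. {\em Ann. Probab.} {\bf 26}, 877--901.

Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. {\em Statist. Probab. Lett.} {\bf 28}, 65--72.

Shao, Q.-M. and Yu, H. (1993). Bootstrapping the sample means for stationary mixing sequences. {\em Stochastic Process. Appl.} {\bf 48}, 175--190.

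\endgroup
\end{document}
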